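# A Square-Root Law for Selective Sampling from Multiple Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple-teacher model of Dekel, Gentile and Sridharan, an online learner must predict like the most confident of $K$ noisy linear teachers, on instances in $\mathbb R^d$ chosen by an adaptive adversary. We ask how the regret depends on the number of teachers. At margin $\varepsilon$, the known bounds are of order $dK/\varepsilon^2$ and $d^2/\varepsilon^2$. We show that, up to logarithmic factors, the minimax regret over $T$ rounds is
$$\min\{T,\ d\sqrt K/\varepsilon^2,\ d^2/\varepsilon^2,\ K/\varepsilon^4\}.$$
If the learner can afford only $q$ labels per round on average, the last three terms are multiplied by $K/q$, however it chooses whom to ask. The upper bounds are attained in polynomial time, by a form of ridge regression that uses later labels to audit earlier instances. We also determine the optimal regret, averaged over the tolerance parameter of the model, when no margin is assumed.

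**Keywords:** online learning, selective sampling, multiple teachers, adaptive adversary, minimax regret

## 1. Introduction

No annotator knows everything. Dekel et al. (2012) model this situation as a game between a *learner*, an *adversary* and $K$ *teachers*. On round $t$, the adversary chooses an instance $\mathbf x_t\in\mathbb R^d$, possibly in response to earlier labels. The learner predicts a binary label and may then buy labels from any of the teachers. Teacher $j$ answers with mean $\mathbf u_j^\top\mathbf x_t$, and the magnitude of this number is the teacher's hidden *confidence*. The correct prediction is the average opinion of those teachers whose confidence is within a tolerance $\tau$ of the highest.

Suppose that a company which labels search results decides to enlarge its pool of annotators. More topics will now have an expert. However, each new annotator is also a new source of mistakes for the learner, since misjudging one confidence can change who counts as an expert. This is so even if every label is free. We therefore ask: *how much regret does the number of teachers itself cause?*

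Two upper bounds are available when the correct prediction is stable under perturbations of size $\varepsilon$. Adding up the errors of $K$ online regressions gives regret $\tilde O(dK/\varepsilon^2)$. Using one confidence interval for all teachers gives $\tilde O(d^2/\varepsilon^2)$. Together they suggest that the regret grows linearly in $K$ until $K=d$ and is constant afterwards. We show that it grows like $\sqrt K$, and continues to do so until $K=d^2$. For a learner that buys $q$ labels per round on average, the full answer is
$$\Psi=\frac Kq\,\min\left\{\frac{d\sqrt K}{\varepsilon^2},\ \frac{d^2}{\varepsilon^2},\ \frac{K}{\varepsilon^4}\right\}.\tag{1}$$
Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(KT/\delta)$, where $\delta$ is the failure probability.

Section 2 concerns one teacher. We construct an estimator whose error has two parts. The first is bounded by a quantity that depends only on the instances, and is therefore shared by all teachers. The second has a small sum of squares. Section 3 turns this estimator into a multiple-teacher selective sampler, proves the matching lower bound, and treats sequences with no margin.

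### 1.1 Related Work on Multiple Teachers

Dekel et al. (2012) give two algorithms. The regret of the first has leading term $\tilde O(d^2/\varepsilon^2)$, and that of the second has leading term $\tilde O(Kd^2/\varepsilon^2)$. They remark that their multiple-teacher bounds may not be tight. Sekhari et al. (2023) allow general function classes and aggregation rules. They use one regression oracle per teacher, and the regrets of the oracles add up, which gives the $dK$ rate for linear teachers. We know of no earlier regret bound in this model that improves polynomially on $d\min\{K,d\}$, and of no lower bound that grows polynomially with $K$ when all labels are observed.

### 1.2 Related Work on Adaptively Chosen Instances

Online ridge regression has cumulative squared error $\tilde O(d)$ (Vovk, 2001; Azoury and Warmuth, 2001). When the instances are adaptive, its confidence intervals must be widened by about $\sqrt d$ (Abbasi-Yadkori et al., 2011; Lattimore, 2023).

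The closest result to ours is due to Jin (2026). For linear contextual bandits with $K\le d$ adaptively chosen actions, he obtains minimax regret $\tilde\Theta(K^{1/4}\sqrt{dT})$, using an exponential-time algorithm. His exponent and ours come from the same kind of trade-off. We compare the two in Section 3.5.

Our audits use the decorrelation recursion of Deshpande et al. (2018), run in the norm given by the current data matrix. We also use the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011), the dyadic decomposition from the Rademacher–Menshov inequality, and the coupling of Marton (1986). Meeting a label budget by random thinning is standard in label-efficient prediction (Cesa-Bianchi et al., 2005).

## 2. The Single Teacher Case

In this section every label is observed, and the task is to estimate the teacher's margin before seeing it. Section 2.1 fixes the notation, Section 2.2 describes the estimator, and Section 2.3 analyzes it.

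### 2.1 Preliminaries and Notation

On round $t$ the learner receives $\mathbf x_t$ with $\|\mathbf x_t\|\le1$, outputs $\hat\Delta_t$, and observes $y_t\in\{-1,+1\}$. Given $\mathbf x_t$ and the past, $y_t$ has mean $\Delta_t=\mathbf u^\top\mathbf x_t$, where $\|\mathbf u\|\le1$. The instance may depend on $\mathbf u$ and on the entire past. We write $\xi_t=y_t-\Delta_t$, $\|\mathbf v\|_A^2=\mathbf v^\top A\mathbf v$ and $(x)_+=\max\{x,0\}$. The determinant of $A$ is $|A|$.

For a regularization parameter $a\ge1$ and a confidence level $\delta\in(0,1]$, let
$$A_t=aI+\sum_{s\le t}\mathbf x_s\mathbf x_s^\top,\qquad r_t=\mathbf x_t^\top A_t^{-1}\mathbf x_t,\qquad D_t=\log\frac{|A_t|}{|A_0|},$$
$$L_t=\log\frac{8t^2}{\delta},\qquad \beta_t=2a+4D_t+8L_t,\qquad \ell_t=\lfloor\log_2t\rfloor+2 .$$
Note that $L_t\ge2$. If $\lambda_t=\mathbf x_t^\top A_{t-1}^{-1}\mathbf x_t$, then $\lambda_t\le1/a$, $r_t=\lambda_t/(1+\lambda_t)$ and $|A_t|=(1+\lambda_t)|A_{t-1}|$. This gives the standard bounds
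$$\mathbf x_t^\top A_{t-1}^{-1}\mathbf x_t\le2r_t,\qquad \sum_{t\le T}r_t\le D_T\le\min\{d\log(1+T),\ T/a\}.\tag{2}$$
The ridge objective is $F_t(\mathbf w)=a\|\mathbf w\|^2+\sum_{s\le t}(y_s-\mathbf w^\top\mathbf x_s)^2$.

### 2.2 Algorithm

The adversary can align $\mathbf x_s$ with the noise in earlier labels, but not with the noise in later ones. Algorithm 1 therefore opens an *audit* of each instance $\mathbf x_s$, which uses only labels from round $s$ onwards.

The audit gradually writes $\mathbf x_s$ as a combination of the instances $\mathbf x_s,\mathbf x_{s+1},\dots$, with coefficients $\alpha_{s,t}$. The *residual* $\mathbf v_{s,t}$ is the part of $\mathbf x_s$ not yet accounted for. The same combination of the labels, $b_{s,t}$, estimates $\mathbf u^\top(\mathbf x_s-\mathbf v_{s,t})$. The algorithm minimizes the ridge objective over the vectors that have agreed with all audits so far. A parameter $\gamma$ sets the speed of the audits: faster audits leave smaller residuals but are noisier.

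---

**Algorithm 1: Audited Ridge**

**input** $\delta\in(0,1]$, $a\ge1$, $\gamma>0$

**initialize** $\mathbf w_0=\mathbf 0$, $V_0=\{\mathbf w:\|\mathbf w\|\le1\}$

**for** $t=1,2,\dots$

1. Receive $\mathbf x_t$, output $\hat\Delta_t=\mathbf w_{t-1}^\top\mathbf x_t$, and receive $y_t$.
2. Set $\gamma_t=\gamma/(1+\gamma r_t)$, $\ \rho_t=\sqrt{\gamma r_tL_t}$, $\ \mathbf v_{t,t-1}=\mathbf x_t$ and $b_{t,t-1}=0$.
3. For each $s\le t$, set
$$\alpha_{s,t}=\gamma_t\,\mathbf x_t^\top A_t^{-1}\mathbf v_{s,t-1},\qquad \mathbf v_{s,t}=\mathbf v_{s,t-1}-\alpha_{s,t}\mathbf x_t,\qquad b_{s,t}=b_{s,t-1}+\alpha_{s,t}y_t .$$
4. Set $V_t=\{\mathbf w\in V_{t-1}:\ |\mathbf w^\top(\mathbf x_s-\mathbf v_{s,t})-b_{s,t}|\le\rho_s\text{ for all }s\le t\}$.
5. Set $\mathbf w_t=\operatorname{argmin}_{\mathbf w\in V_t}F_t(\mathbf w)$, or $\mathbf w_t=\mathbf 0$ if $V_t$ is empty.

---

Step 5 minimizes a strongly convex quadratic over a ball intersected with $O(t^2)$ halfspaces. This is a convex program of polynomial size, which we treat as solved exactly. A round with $\mathbf x_t=\mathbf 0$ changes none of $A_t$, $V_t$ and $\mathbf w_t$.

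### 2.3 Analysis

Against a fixed sequence of instances, the error of ridge regression on round $t$ is about $\sqrt{r_t}$. An adaptive adversary can raise it to $\sqrt{dr_t}$. Part (ii) of the next theorem says that the excess over the intermediate level $\sqrt{\gamma r_t}$ has a sum of squares of only about $d/\gamma$.

**Theorem 1** *With probability at least $1-\delta$, Algorithm 1 satisfies both of the following.*

*(i) For all $t\ge0$, $\ \|\mathbf u-\mathbf w_t\|_{A_t}^2\le a+2D_t+4L_1$.*

*(ii) For all $T\ge1$,*
$$\sum_{t=1}^T\Big(|\hat\Delta_t-\Delta_t|-2\ell_T\rho_t\Big)_+^2\le\frac{\ell_T^2\,\beta_T}{\gamma}.$$

The proof uses three lemmas. Lemma 2 bounds the coefficients and the residuals of the audits. Lemma 3 shows that $\mathbf u$ passes every audit. Lemma 4 shows that, at each time scale, the squared movement of $\mathbf w_t$ sums to about $d$. We then write $\mathbf u-\mathbf w_{s-1}$ as a sum of *later* movements, one per scale. The audit of $\mathbf x_s$ limits the effect of each movement on that instance.

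**Lemma 2** *For all $s\le t$ we have $\sum_{i=s}^t\alpha_{s,i}^2\le\gamma r_s/2$. For all $t$ we have $\sum_{s\le t}\mathbf v_{s,t}\mathbf v_{s,t}^\top\preceq A_t/\gamma$.*

**Proof** Expanding the update of the residual gives
$$\|\mathbf v_{s,i}\|^2_{A_i^{-1}}=\|\mathbf v_{s,i-1}\|^2_{A_i^{-1}}-\Big(\frac2{\gamma_i}-r_i\Big)\alpha_{s,i}^2\le\|\mathbf v_{s,i-1}\|^2_{A_i^{-1}}-\frac2\gamma\,\alpha_{s,i}^2 .$$
Since $A_{i+1}^{-1}\preceq A_i^{-1}$ and $\|\mathbf v_{s,s-1}\|^2_{A_s^{-1}}=r_s$, summing over $i$ proves the first claim.

Let $\Sigma_t$ be the sum in the second claim, and let $M=I-\gamma_t\mathbf x_t\mathbf x_t^\top A_t^{-1}$. Then $\Sigma_t=M(\Sigma_{t-1}+\mathbf x_t\mathbf x_t^\top)M^\top$. As $\gamma_tr_t\le1$, we have
$$MA_tM^\top=A_t-\gamma_t(2-\gamma_tr_t)\,\mathbf x_t\mathbf x_t^\top\preceq A_t-\gamma_t\mathbf x_t\mathbf x_t^\top,\qquad M\mathbf x_t=\frac{\gamma_t}{\gamma}\mathbf x_t .$$
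By induction, $\Sigma_{t-1}\preceq A_{t-1}/\gamma\preceq A_t/\gamma$. Since $\gamma_t\le\gamma$, it follows that
$$\Sigma_t\preceq\frac{A_t}\gamma-\Big(\frac{\gamma_t}\gamma-\frac{\gamma_t^2}{\gamma^2}\Big)\mathbf x_t\mathbf x_t^\top\preceq\frac{A_t}\gamma .\qquad\blacksquare$$

**Lemma 3** *With probability at least $1-\delta/2$, $\mathbf u\in V_t$ for all $t$.*

**Proof** Fix $s$. If $r_s=0$, the constraints of audit $s$ are vacuous. Otherwise,
$$b_{s,t}-\mathbf u^\top(\mathbf x_s-\mathbf v_{s,t})=\sum_{i=s}^t\alpha_{s,i}\xi_i,$$
and each $\alpha_{s,i}$ is determined before $y_i$ is drawn. Put $\lambda=2\rho_s/(\gamma r_s)$, which is determined before $y_s$. By Lemma 15(i) in Appendix A, the two processes
$$\exp\Big(\pm\lambda\sum_{i=s}^t\alpha_{s,i}\xi_i-\frac{\lambda^2}2\sum_{i=s}^t\alpha_{s,i}^2\Big)$$
are supermartingales in $t$. If $\mathbf u$ violates a constraint of audit $s$, then by Lemma 2 one of them exceeds $\exp(\lambda\rho_s-\lambda^2\gamma r_s/4)=e^{L_s}$. By Ville's inequality this has probability at most $2e^{-L_s}$. Finally, $\sum_s2e^{-L_s}\le\delta/2$. ∎

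**Lemma 4** *With probability at least $1-\delta/2$, the following holds for every $k\ge0$ and every multiple $t\ge0$ of $2^k$ such that $\mathbf u\in V_t$:*
$$\frac12\sum_{\substack{0\le p<t\\ 2^k\mid p}}\|\mathbf w_{p+2^k}-\mathbf w_p\|_{A_p}^2+\|\mathbf u-\mathbf w_t\|_{A_t}^2\le a+2D_t+4L_{2^k}.$$

**Proof** Fix $k$. For a multiple $p$ of $2^k$, let $p'=p+2^k$, $B=A_{p'}-A_p$, $\mathbf S=\sum_{p<i\le p'}\xi_i\mathbf x_i$ and $\mathbf e=\mathbf w_p-\mathbf u$. Define
$$H(\boldsymbol\phi)=\|\boldsymbol\phi-\mathbf e\|_{A_p}^2+\|\boldsymbol\phi\|_B^2,\qquad X_p=\max_{\boldsymbol\phi\in\mathbb R^d}\Big(2\mathbf S^\top\boldsymbol\phi-\tfrac12H(\boldsymbol\phi)\Big).$$
Condition on the first $p$ rounds. For fixed $\boldsymbol\phi$, Lemma 15(i) shows that $\exp(\frac12\mathbf S^\top\boldsymbol\phi-\frac18\|\boldsymbol\phi\|_B^2)$ has mean at most one. Its integral over $\boldsymbol\phi\sim N(\mathbf e,4A_p^{-1})$ equals
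$$\sqrt{|A_p|/|A_{p'}|}\;e^{X_p/4}.$$
The running product of these quantities over $p=0,2^k,2\cdot2^k,\dots$ is therefore a supermartingale. Hence, except with probability $e^{-L_{2^k}}$,
$$\sum_{p<t}X_p\le2D_t+4L_{2^k}\quad\text{for all multiples $t$ of }2^k.\tag{3}$$
The failure probabilities sum to $\delta/6$ over $k$.

Now suppose that $\mathbf u\in V_t$, so that $V_0\supseteq\dots\supseteq V_t$ are nonempty. Since $\mathbf w_p$ minimizes the quadratic $F_p$ over the convex set $V_p$,
$$F_p(\mathbf w)\ge F_p(\mathbf w_p)+\|\mathbf w-\mathbf w_p\|_{A_p}^2\quad\text{for all }\mathbf w\in V_p.\tag{4}$$
Let $\Phi_p=F_p(\mathbf w_p)-F_p(\mathbf u)$. For $p<t$, put $\boldsymbol\phi=\mathbf w_{p'}-\mathbf u$ and apply (4) to $\mathbf w_{p'}\in V_p$. This gives
$$\begin{aligned}\Phi_{p'}-\Phi_p&=F_p(\mathbf w_{p'})-F_p(\mathbf w_p)+\|\boldsymbol\phi\|_B^2-2\mathbf S^\top\boldsymbol\phi\\&\ge H(\boldsymbol\phi)-2\mathbf S^\top\boldsymbol\phi\ \ge\ \tfrac12H(\boldsymbol\phi)-X_p\ \ge\ \tfrac12\|\mathbf w_{p'}-\mathbf w_p\|_{A_p}^2-X_p .\end{aligned}$$
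We have $\Phi_0\ge-a$, and (4) gives $\Phi_t\le-\|\mathbf u-\mathbf w_t\|_{A_t}^2$. Summing over $p$ and using (3) proves the lemma. ∎

**Proof of Theorem 1** Assume the events of Lemmas 3 and 4. Part (i) follows from the case $k=0$ of Lemma 4.

For part (ii), fix $T$ and write $\ell=\ell_T$. Set $\tilde{\mathbf w}_t=\mathbf w_t$ for $t\le T$ and $\tilde{\mathbf w}_t=\mathbf u$ for $t>T$. For $2^k\le T$, apply Lemma 4 at the last multiple of $2^k$ not exceeding $T$. We obtain
$$\sum_{\substack{0\le p\le T\\2^k\mid p}}\|\tilde{\mathbf w}_{p+2^k}-\tilde{\mathbf w}_p\|_{A_p}^2\le\beta_T.\tag{5}$$
For $1\le s\le T$, let $s_k=2^k\lceil s/2^k\rceil$. Then $s_0=s$, $s_{\ell-1}>T$ and $s_{k+1}\in\{s_k,s_k+2^k\}$. Thus
$$\Delta_s-\hat\Delta_s=(\mathbf w_s-\mathbf w_{s-1})^\top\mathbf x_s+\sum_{k=0}^{\ell-2}(\tilde{\mathbf w}_{s_{k+1}}-\tilde{\mathbf w}_{s_k})^\top\mathbf x_s.\tag{6}$$
Index the $\ell$ terms on the right by $k=-1,0,\dots,\ell-2$. We claim that term $k$ has magnitude at most $2\rho_s+e_{s,k}$, where $e_{s,k}\ge0$ and $\sum_{s\le T}e_{s,k}^2\le\beta_T/\gamma$.

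Let $k\ge0$. Term $k$ vanishes, and we set $e_{s,k}=0$, unless $p=s_k\le T$ and $s_{k+1}=p+2^k$. In that case put $\mathbf g_p=\tilde{\mathbf w}_{p+2^k}-\tilde{\mathbf w}_p$. Both vectors in this difference lie in $V_p$, and $s\le p$. Therefore $|\mathbf g_p^\top(\mathbf x_s-\mathbf v_{s,p})|\le2\rho_s$, and we may take $e_{s,k}=|\mathbf g_p^\top\mathbf v_{s,p}|$. Grouping the rounds $s$ by the value of $p$, Lemma 2 and (5) give
$$\sum_se_{s,k}^2\le\sum_p\sum_{s\le p}(\mathbf g_p^\top\mathbf v_{s,p})^2\le\frac1\gamma\sum_p\|\mathbf g_p\|_{A_p}^2\le\frac{\beta_T}\gamma .$$

Let $k=-1$, and take $e_{s,-1}=\|\mathbf w_s-\mathbf w_{s-1}\|_{A_{s-1}}/\sqrt\gamma$. The bound on the sum of squares follows from (5). If $2\gamma r_s\le1$, the term is at most $e_{s,-1}$ in magnitude, by Cauchy–Schwarz and (2). Otherwise $\rho_s\ge1$, and the term is at most $2\le2\rho_s$. This proves the claim.

By (6) and Cauchy–Schwarz, $(|\hat\Delta_s-\Delta_s|-2\ell\rho_s)_+^2\le\ell\sum_ke_{s,k}^2$. Summing over $s$ proves (ii). ∎

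## 3. The Multiple Teacher Case

There are now $K$ teachers, with unknown vectors $\mathbf u_1,\dots,\mathbf u_K$ in the unit ball. After receiving $\mathbf x_t$, the learner predicts $\hat y_t\in\{-1,+1\}$ and queries a set $Q_t\subseteq[K]$. Each $j\in Q_t$ returns $y_{j,t}\in\{-1,+1\}$ with conditional mean $\Delta_{j,t}=\mathbf u_j^\top\mathbf x_t$. The adversary knows the teachers' vectors and sees all past labels.

The learner draws its actions from a distribution determined by its history and by $\mathbf x_t$. It has *budget* $q\in[1,K]$ if the mean of $|Q_t|$ under this distribution never exceeds $q$. Budget $K$ is no restriction.

For $\mathbf z\in\mathbb R^K$ and a nonempty $S\subseteq[K]$, let $z_S$ be the average of $z_j$ over $S$. Given the tolerance $\tau\ge0$, the confident set and its average are
$$C_\tau(\mathbf z)=\{j:|z_j|\ge\|\mathbf z\|_\infty-\tau\},\qquad f_\tau(\mathbf z)=z_{C_\tau(\mathbf z)} .$$
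We use the first definition for negative subscripts too, where it gives the empty set. Let $\mathbf z_t=(\Delta_{1,t},\dots,\Delta_{K,t})$ and $\Delta_t=f_\tau(\mathbf z_t)$. The regret and the number of queries are
$$R_T=\sum_{t=1}^T|\Delta_t|\,\mathbf 1\{\hat y_t\Delta_t<0\},\qquad N_T=\sum_{t=1}^T|Q_t| .$$
Thus $R_T$ is the cumulative excess probability of disagreeing with a random confident teacher.

Call a nonempty set $S$ *$\varepsilon$-plausible* for $\mathbf z$ if $C_{\tau-\varepsilon}(\mathbf z)\subseteq S\subseteq C_{\tau+\varepsilon}(\mathbf z)$. Call $\mathbf z$ *$\varepsilon$-stable* if the averages $z_S$ over its $\varepsilon$-plausible sets are all greater than $\varepsilon$ or all less than $-\varepsilon$. Their common sign is then that of $f_\tau(\mathbf z)$.

Let $T_\varepsilon$ count the rounds with $|\Delta_t|\le\varepsilon$, and let $T'_\varepsilon$ count the other rounds on which $\mathbf z_t$ is not $\varepsilon$-stable. These are the two hardness terms of Dekel et al. (2012).

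### 3.1 Algorithm

Algorithm 2 keeps one copy of Audited Ridge per teacher. It uses the all-or-none query rule of Dekel et al. (2012), with different constants, thinned to meet the budget. A round without a query is treated by every copy as a round with instance $\mathbf 0$. All copies thus see the instances $Z_t\mathbf x_t$, and they share $A_t$, $r_t$, $D_t$ and $\rho_t$. From here on, $L_t=\log(16Kt^2/\delta)$.

---

**Algorithm 2: Audited Multiple Teacher Sampler**

**input** $\delta$, $a$, $\gamma$, tolerance $\tau$, budget $q$

**initialize** $K$ copies of Algorithm 1, with parameters $\delta/(2K)$, $a$, $\gamma$

**for** $t=1,2,\dots$

1. Receive $\mathbf x_t$, set $\hat{\mathbf z}_t=(\mathbf w_{j,t-1}^\top\mathbf x_t)_{j\in[K]}$, and predict $\hat y_t=\operatorname{sgn}f_\tau(\hat{\mathbf z}_t)$.
2. Set $\theta_t^2=(a+2D_{t-1}+4L_1)\,\mathbf x_t^\top A_{t-1}^{-1}\mathbf x_t$.
3. Set $W_t=0$ if $\hat{\mathbf z}_t$ is $2\theta_t$-stable, and $W_t=1$ otherwise.
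4. Set $Z_t=W_t$ with probability $q/K$, and $Z_t=0$ otherwise.
5. If $Z_t=1$, query all teachers and update copy $j$ with $(\mathbf x_t,y_{j,t})$.

---

Step 3 takes time $O(K\log K)$. Among the plausible sets of a given size, the extreme averages are obtained by including the optional teachers with the largest or the smallest signed margins, so one sort suffices.

### 3.2 Analysis

The reason for the square root is visible in Theorem 1. The level $\rho_t$ is the same for all teachers, so it is paid for once, at a total cost of about $\gamma d$. The excess over this level is paid for separately by each teacher, at a total cost of about $Kd/\gamma$. The two costs balance at $\gamma=\sqrt K$.

**Theorem 5** *(a) Run Algorithm 2 with $a=1$ and $\gamma=\sqrt K$, and let*
$$\Gamma_T=\min\big\{\sqrt K\,\ell_T^2(8L_TD_T+2\beta_T),\ \beta_TD_T\big\}=\tilde O\big(d\min\{\sqrt K,d\}\big).$$
*With probability at least $1-\delta$, for all $T\ge1$,*
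$$R_T\le\inf_{\varepsilon>0}\Big\{\varepsilon T_\varepsilon+T'_\varepsilon+\frac{8K}q\cdot\frac{\Gamma_T+4L_T}{\varepsilon^2}\Big\},\qquad N_T\le K\inf_{\varepsilon>0}\Big\{T_\varepsilon+T'_\varepsilon+\frac{16\beta_TD_T}{\varepsilon^2}\Big\}.$$

*(b) Given $T$ and $\varepsilon\in(0,1]$, run Algorithm 2 with $a=T+L_T$ and $\gamma=a\varepsilon^2/(64\ell_T^2L_T)$. With probability at least $1-\delta$,*
$$R_T\le\varepsilon T_\varepsilon+T'_\varepsilon+O\Big(\frac Kq\cdot\frac{K\ell_T^4L_T}{\varepsilon^4}\Big).$$

Let $\eta_t=\|\hat{\mathbf z}_t-\mathbf z_t\|_\infty\le2$. The next two lemmas reduce the theorem to bounds on $\eta_t$ and $\theta_t$.

**Lemma 6** *Let $\mathbf z$ be $\varepsilon$-stable, $\|\mathbf z'-\mathbf z\|_\infty\le\eta$ and $0\le\varepsilon'\le\varepsilon-2\eta$. Then $\mathbf z'$ is $\varepsilon'$-stable, with the same sign.*

**Proof** Each $|z_j|$, and also $\|\mathbf z\|_\infty$, changes by at most $\eta$. Hence, for every real $\nu$,
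$$C_{\nu-2\eta}(\mathbf z)\subseteq C_\nu(\mathbf z')\subseteq C_{\nu+2\eta}(\mathbf z).\tag{7}$$
So every set $S$ that is $\varepsilon'$-plausible for $\mathbf z'$ is $\varepsilon$-plausible for $\mathbf z$. Moreover, $|z'_S-z_S|\le\eta$. ∎

**Lemma 7** *If $\eta_t\le\theta_t$ for all $t$, then for every $\varepsilon>0$,*
$$R_T\le\varepsilon T_\varepsilon+T'_\varepsilon+\sum_{t\le T}W_t\mathbf 1\{\eta_t>\varepsilon/2\},\qquad \frac{N_T}K\le T_\varepsilon+T'_\varepsilon+\sum_{t\le T}Z_t\mathbf 1\{\theta_t>\varepsilon/4\}.$$

**Proof** The hardness terms cover the rounds on which $\mathbf z_t$ is not $\varepsilon$-stable. Consider any other round. If $W_t=0$, Lemma 6 applied from $\hat{\mathbf z}_t$ to $\mathbf z_t$ shows that the prediction is correct. If $\eta_t\le\varepsilon/2$, Lemma 6 applied from $\mathbf z_t$ to $\hat{\mathbf z}_t$ shows the same. If $\theta_t\le\varepsilon/4$, Lemma 6 shows that $\hat{\mathbf z}_t$ is $2\theta_t$-stable, so $Z_t=0$. ∎

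**Proof of Theorem 5** With probability at least $1-\delta/2$, Theorem 1 holds for all $K$ copies. Part (i) of that theorem and Cauchy–Schwarz give $\eta_t\le\theta_t$, so Lemma 7 applies. By (2), $Z_t\theta_t^2\le\beta_Tr_t$ for $t\le T$. Hence
$$\sum_{t\le T}Z_t\eta_t^2\le\sum_{t\le T}Z_t\theta_t^2\le\beta_TD_T .$$
This proves the bound on $N_T$. Next,
$$Z_t\eta_t^2\le8\ell_T^2\rho_t^2+2\sum_{j=1}^KZ_t\big(|\hat z_{j,t}-\Delta_{j,t}|-2\ell_T\rho_t\big)_+^2 .$$
Summing over $t$, and using (2) and Theorem 1(ii), we get
$$\sum_{t\le T}Z_t\eta_t^2\le8\ell_T^2\gamma L_TD_T+\frac{2K\ell_T^2\beta_T}\gamma .$$
With the parameters of (a), these bounds combine to give
$$\sum_{t\le T}Z_t\eta_t^2\le\Gamma_T.\tag{8}$$
Apply Lemma 15(ii) to the variables $W_t\eta_t^2/4$. Except with probability $e^{-L_1}\le\delta/2$, we obtain $\sum_{t\le T}W_t\eta_t^2\le(2K/q)(\Gamma_T+4L_1)$ for all $T$. Since $\mathbf 1\{\eta_t>\varepsilon/2\}\le4\eta_t^2/\varepsilon^2$, Lemma 7 proves (a).

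With the parameters of (b), we have $r_t\le1/a$ and $D_T\le1$. Hence $\beta_T\le10a$ and $2\ell_T\rho_t\le\varepsilon/4$. A queried round with $\eta_t>\varepsilon/2$ contributes at least $\varepsilon^2/16$ to the sum in Theorem 1(ii) for some teacher. The number of such rounds is therefore at most
$$\frac{16K\ell_T^2\beta_T}{\gamma\varepsilon^2}=O\Big(\frac{K\ell_T^4L_T}{\varepsilon^4}\Big).$$
Apply Lemma 15(ii) to the variables $W_t\mathbf 1\{\eta_t>\varepsilon/2\}$, and then use Lemma 7. ∎

### 3.3 A Matching Lower Bound

We now show that each term of (1) is necessary, even when both hardness terms vanish.

**Theorem 8** *There is an absolute constant $c>0$ with the following property. Let $K\ge3$, $q\in[1,K]$, $\tau\in[0,1/3]$, $\varepsilon\in(0,1/120]$, $T\ge1$ and $d\ge600\log(4K)$. For every learner with budget $q$, there are teachers and an adaptive adversary such that every $\mathbf z_t$ is $\varepsilon$-stable and*
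$$\mathbb E[R_T]\ge c\min\Big\{T,\ \frac{\Psi}{\log(eK/q)}\Big\}.$$
*When $q=K$, the condition on $d$ may be replaced by $d\ge d_0$, for an absolute constant $d_0$.*

The idea is simplest when $q=K$. Each teacher hides $m$ random bits in a block of $m$ coordinates. The adversary runs a series of tests, each lasting about $1/\varepsilon^2$ rounds. In a test it shows either a random vector or a vector correlated with the bits of one teacher. The two look alike, but the second makes that teacher confident enough to reverse the correct prediction.

A test uses up one teacher and reveals only about $1/m$ bits about each of the others. A block therefore supports about $\min\{K,m^2\}$ tests. Taking $m\approx\sqrt K$ and using $d/m$ blocks gives $d\sqrt K$ tests.

**Parameters.** Let $\Lambda=2\log(K/q)+4$. The block size $m$, the number of blocks $G$, the number of phases per block $P$, and the phase length $n$ are
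$$m=\min\{d-1,\lceil1000\sqrt K\rceil\},\qquad G=\min\Big\{\Big\lfloor\frac{d-1}m\Big\rfloor,\Big\lfloor\frac1{(48\varepsilon)^2}\Big\rfloor\Big\},$$
$$P=\min\Big\{\Big\lceil\frac K{10}\Big\rceil,\Big\lfloor\frac{m^2}{512\Lambda}\Big\rfloor\Big\},\qquad n=\Big\lceil\frac{10^{-5}K}{q\varepsilon^2}\Big\rceil .$$
The assumptions give $m\ge576\log(4K)$, $G\ge1$, $P\ge1$ and $n\le10^{-4}K/(q\varepsilon^2)$. Since $m=\Theta(\min\{d,\sqrt K\})$, we have $P=\Omega(m^2/\Lambda)$, and so
$$GPn=\Omega(\Psi/\Lambda).\tag{9}$$

**Teachers.** Reserve one coordinate, with unit vector $\mathbf e_0$, and $G$ disjoint blocks of $m$ further coordinates. The first $\lfloor K/3\rfloor$ teachers are *candidates*. A candidate has entry $\sqrt3/2$ on $\mathbf e_0$. On each block it has $24\varepsilon/\sqrt m$ times an independent uniform vector in $\{-1,+1\}^m$. Its remaining entries are zero.

The other teachers are *opponents*, with $\mathbf u_j=-(2\mu/\sqrt3)\mathbf e_0$, where $\mu=\frac34-\tau+4\varepsilon$. All these vectors lie in the unit ball. Different teachers draw their labels independently.

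**Instances.** The adversary uses the blocks one after another. Within the current block, let $\mathbf h_j\in\{-1,+1\}^m$ be the hidden vector of candidate $j$. For $\boldsymbol\sigma\in\{-1,+1\}^m\cup\{\mathbf 0\}$, let $\mathbf x(\boldsymbol\sigma)$ equal $\sqrt3/2$ on $\mathbf e_0$, $\boldsymbol\sigma/(2\sqrt m)$ on the current block, and zero elsewhere. Then $\|\mathbf x(\boldsymbol\sigma)\|\le1$. On this instance, each opponent has margin $-\mu$, and candidate $j$ has margin
$$\tfrac34+12\varepsilon\,\boldsymbol\sigma^\top\mathbf h_j/m.\tag{10}$$

**Adversary.** Let $U$ be the uniform distribution on $\{-1,+1\}^m$. Let $\pi_j$ be $U$ reweighted by the likelihood of the labels that $j$ has given so far in the current block.

Each block has $P$ phases. At the start of a phase, the adversary draws a *target* $J$ uniformly from the set $\mathcal J$ of candidates not yet targeted in this block. Since $\lfloor K/3\rfloor\ge K/5$, we have $|\mathcal J|\ge K/10$. A fair coin then decides the type of the phase.

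- In a *decoy* phase, $\boldsymbol\sigma\sim U$ is drawn independently. If $|\boldsymbol\sigma^\top\mathbf h_j|>m/12$ for some candidate $j$, the block is *abandoned*, and $\mathbf x(\mathbf 0)$ is shown on all its remaining rounds.
- In an *attack* phase, the adversary takes the coupling of $\pi_J$ and $U$ given by Lemma 16(ii), and draws $\boldsymbol\sigma$ from it conditionally on the first coordinate being $\mathbf h_J$. If $\boldsymbol\sigma^\top\mathbf h_J<m/2$, the phase is *void*, and $\mathbf x(\mathbf 0)$ is shown for $n$ rounds.

Otherwise, $\mathbf x(\boldsymbol\sigma)$ is shown for $n$ rounds. After the last block, the adversary always shows $\mathbf x(\mathbf 0)$.

**Lemma 9** *On rounds of attack phases that are not void, every $\varepsilon$-plausible average is at least $1/36$. On all other rounds, every such average is at most $-1/36$. In particular, every $\mathbf z_t$ is $\varepsilon$-stable.*

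To analyze a given block, we use an *auxiliary game*, which is the game above except that this block is never abandoned.

**Lemma 10** *In the auxiliary game, each phase of the block is void with probability at most $1/8$, given that it is an attack.*

**Lemma 11** *Fix a round $t$ of the block in the auxiliary game. Let $\mathbb P_0$ be the law of the game given that the phase containing $t$ is a decoy. Let $\mathbb P_1$ be its law given that this phase is an attack, modified so that $\mathbf x(\boldsymbol\sigma)$ is shown even if the phase is void. Then*
$$\mathbb P_0(\hat y_t=+1)+\mathbb P_1(\hat y_t=-1)\ge0.66 .$$

These three lemmas are proved in Appendix B.

**Proof of Theorem 8** Fix a round $t\le GPn$. In the auxiliary game for its block, consider the event that either the phase is a decoy and $\hat y_t=+1$, or the phase is an attack that is not void and $\hat y_t=-1$. By Lemmas 10 and 11, its probability is at least $\frac12(0.66-\frac18)$.

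The real and auxiliary games agree unless the block is abandoned. By Hoeffding's inequality, this has probability at most
$$2P\lfloor K/3\rfloor e^{-m/288}\le K^2(4K)^{-2}=\tfrac1{16}.$$
By Lemma 9, the prediction on round $t$ is therefore wrong with probability at least $\frac12(0.66-\frac18)-\frac1{16}>\frac15$. A wrong prediction costs at least $1/36$. Hence $\mathbb E[R_T]\ge\min\{T,GPn\}/180$ on average over the teachers, and so also for some fixed choice of them. Now use (9).

For the last statement, choose $d_0$ so that $d\ge600\log(4d^2)$ whenever $d\ge d_0$. Use the construction with $\min\{K,d^2\}$ teachers, and give the remaining teachers the vector $\mathbf 0$. Their labels are fair coins. They belong to no plausible set, because $\|\mathbf z_t\|_\infty\ge\frac34-12\varepsilon>\tau+\varepsilon$. ∎

Taking $\delta=1/T$ and the better of the two tunings in Theorem 5, we obtain the answer to our question.

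**Corollary 12** *Under the assumptions of Theorem 8, the minimax expected regret of learners with budget $q$, against adversaries that produce only $\varepsilon$-stable rounds, is $\tilde\Theta(\min\{T,\Psi\})$.*

**Remark 13** *Theorem 8 allows the learner to select its teachers in any way, whereas Algorithm 2 asks everyone or no one. So, for a given per-round budget, routing instances to likely experts improves the worst-case regret by at most logarithmic factors.*

### 3.4 A Bound without Hardness Terms

For a fixed tolerance, $T'_\varepsilon$ can be as large as $T$, and Theorem 5 then says nothing. However, one sequence cannot be hard for most tolerances at once.

Suppose that all labels are observed and that, on each round, the learner announces a prediction $\hat y_t(\tau)$ for every $\tau\in[0,1]$. Let $R_T(\tau)$ be the regret at tolerance $\tau$.

**Theorem 14** *Run Algorithm 2 with $a=1$, $\gamma=\sqrt K$ and $Z_t=1$ on all rounds, and predict $\hat y_t(\tau)=\operatorname{sgn}f_\tau(\hat{\mathbf z}_t)$. Against any adaptive adversary, with probability at least $1-\delta$, for all $T$,*
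$$\int_0^1R_T(\tau)\,d\tau\le(3+8\log K)\sqrt{T\,\Gamma_T}=\tilde O\Big(\min\{K^{1/4},\sqrt d\}\sqrt{dT}\Big).$$
*If $K\ge3$, $d\ge d_0$ and $T\ge(120d)^2$, then for every learner the worst-case expectation of this integral is $\Omega(\min\{K^{1/4},\sqrt d\}\sqrt{dT})$.*

**Proof** Fix a round and drop the index $t$. Let $M(\nu)=|C_\nu(\mathbf z)|$, which is nondecreasing and lies in $[1,K]$ for $\nu\ge0$.

Let $\tau\ge2\eta$. By (7), both $C_\tau(\mathbf z)$ and $C_\tau(\hat{\mathbf z})$ lie between $C_{\tau-2\eta}(\mathbf z)$ and $C_{\tau+2\eta}(\mathbf z)$. The uniform distributions on them are thus within total variation distance $1-M(\tau-2\eta)/M(\tau+2\eta)$. So the regret of the round is at most
$$|f_\tau(\mathbf z)-f_\tau(\hat{\mathbf z})|\le\eta+2\log\frac{M(\tau+2\eta)}{M(\tau-2\eta)} .$$
The logarithm integrates to at most $4\eta\log K$ over $\tau\ge2\eta$. Tolerances below $2\eta$ contribute at most $2\eta$ to the integral. The round therefore contributes at most $(3+8\log K)\eta$. The proof of (8) did not use the query rule, so (8) and Cauchy–Schwarz give the upper bound.

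For the lower bound, use the construction of Theorem 8 with $q=K$, tolerance $0$ and $\varepsilon^2=d\min\{\sqrt K,d\}/T$. Then $\varepsilon\le1/120$ and $\Psi=T$. For each $\tau\in[0,\varepsilon]$, the set $C_\tau(\mathbf z_t)$ is $\varepsilon$-plausible, so Lemma 9 applies to $f_\tau(\mathbf z_t)$. The distribution of the teachers and the adversary's strategy are the same for every learner. Under them, the proof of Theorem 8 gives $\mathbb E[R_T(\tau)]=\Omega(T)$ for each such $\tau$. Integrating gives $\Omega(\varepsilon T)$. ∎

A related logarithmic Lipschitz bound, for a piecewise linear soft-max, appears in Epasto et al. (2020).

### 3.5 Related Work

With $q=K$, Theorem 5(a) has the same hardness terms as Theorem 12 of Dekel et al. (2012), and the same query bound up to constants. Like that theorem, it needs neither $\varepsilon$ nor $T$ in advance. Its regret bound is never worse by more than a constant factor, and it improves polynomially on $d\min\{K,d\}$ throughout the range $1\ll K\ll d^2$. At $K=d$, for example, $d^2$ becomes $d^{3/2}$. The price is a convex program in place of a rank-one update.

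If the instances are fixed in advance and all labels are observed, the ridge analysis used by Cesa-Bianchi et al. (2009), with a union bound over teachers, gives $\eta_t^2=O(r_tL_t)$. The regret on stable sequences is then $\tilde O(d/\varepsilon^2)$. For $q=K$, the polynomial growth with the number of teachers is thus entirely due to adaptivity.

Jin (2026) shows that a ridge estimate can be kept within $\alpha$ standard deviations of the truth by $\tilde O(d/\alpha^2)$ repairs, made by someone who knows the true parameter. His learner competes with all possible repair sequences. Theorem 1 expresses a similar trade-off, with $\gamma$ in the role of $\alpha^2$, but it bounds the errors of a single estimator computed from the data. His lower bound, like ours, disguises an instance that is correlated with the learner's remaining uncertainty.

The two problems are different. His has one parameter vector, $K$ instances per round and bandit feedback, and the polynomial growth stops at $K=d$. Ours has $K$ parameter vectors and one instance per round. The growth persists under full feedback, and it stops at $K=d^2$.

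## 4. Conclusions and Open Questions

We determined, up to logarithmic factors, how the regret of learning from the most confident teachers depends on their number, the dimension, the margin and the per-round budget. The main tool was a regression estimator that separates the error shared by all teachers from the error that the adversary must cause one teacher at a time.

Several questions remain. We do not know the correct logarithmic factors, or whether Theorem 1 can be achieved in time $O(d^2)$ per round. Our lower bound covers a strict limit of $q$ labels on every round, but Algorithm 2 meets the limit only on average. Finally, Theorem 8 assumes $\tau\le1/3$. At $\tau=1$ the target is the single linear teacher $\frac1K\sum_j\mathbf u_j$, and the dependence on $K$ disappears. It would be interesting to describe the transition.

## Appendix A.

This appendix collects the standard tools used above. Ville's inequality states that a nonnegative supermartingale starting at one ever exceeds $e^L$ with probability at most $e^{-L}$.

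**Lemma 15** *(i) If each $c_t$ is determined before $y_t$ is drawn, then $\exp\big(\sum_{i\le t}(c_i\xi_i-c_i^2/2)\big)$ is a supermartingale.*

*(ii) Suppose that each $X_t\in[0,1]$ is determined before an independent Bernoulli($p$) variable $B_t$ is drawn. With probability at least $1-e^{-L}$, for all $T$,*
$$\sum_{t\le T}X_t\le\frac2p\Big(\sum_{t\le T}X_tB_t+L\Big).$$

**Proof** Part (i) is Hoeffding's lemma, since $\xi_t$ is conditionally centered and lies in an interval of length two. For (ii), the conditional mean of $e^{-X_tB_t}$ is $1-p(1-e^{-X_t})\le e^{-pX_t/2}$. Apply Ville's inequality to $\exp\big(\sum_tX_t(p/2-B_t)\big)$. ∎

**Lemma 16** *(i) The KL divergence between two $\pm1$ variables with means $\nu,\nu'\in[0,0.85]$ is at most $4(\nu-\nu')^2$.*

*(ii) (Marton, 1986) For every distribution $\pi$ on $\{-1,+1\}^m$, there is a coupling of $\mathbf h\sim\pi$ and $\boldsymbol\sigma\sim U$ whose expected Hamming distance is at most $\sqrt{(m/2)\,\mathrm{KL}(\pi\|U)}$.*

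Part (i) holds because the KL divergence is at most the $\chi^2$ divergence, which equals $(\nu-\nu')^2/(1-\nu'^2)$. It applies to all the margins in (10), since $12\varepsilon\le0.1$.

## Appendix B.

**Proof of Lemma 9.** In an attack phase that is not void, (10) gives $\|\mathbf z_t\|_\infty\ge\frac34+6\varepsilon$. Hence $\|\mathbf z_t\|_\infty-\tau-\varepsilon>\mu$, and plausible sets contain only candidates. Their averages are at least $\frac34-12\varepsilon$.

On every other round, all candidates have margins within $\varepsilon$ of $\frac34$. Suppose first that $\tau\ge\varepsilon$. Then
$$\|\mathbf z_t\|_\infty-\tau+\varepsilon\le\max\{\mu,\ \tfrac34+2\varepsilon-\tau\}=\mu,$$
so every plausible set contains all the opponents. They are at least twice as numerous as the candidates. The average is thus at most
$$\tfrac13\big(\tfrac34+\varepsilon-2\mu\big)=\tfrac13\big(2\tau-\tfrac34-7\varepsilon\big)\le-\tfrac1{36}.$$
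If $\tau<\varepsilon$, then $\|\mathbf z_t\|_\infty-\tau-\varepsilon\ge\mu-\tau-\varepsilon>\frac34+\varepsilon$. Plausible sets then contain only opponents, and have average $-\mu$. ∎

For the next two proofs, we define the *record* of the auxiliary game at any moment in the block. It consists of the learner's history together with $(J,\text{type},\boldsymbol\sigma,\mathbf h_J)$ for every phase of the block that has begun.

The probability of a record depends on the vector $\mathbf h_j$ of an untargeted candidate only through the likelihood of that candidate's labels. Therefore, *given the record, the vectors of the untargeted candidates are independent, with laws $\pi_j$.*

Now condition on the record before a phase, on its target $J$ and on its type. It follows that $\boldsymbol\sigma$ is uniform and independent of $(\mathbf h_j)_{j\ne J}$. For a decoy this holds by definition. For an attack it holds because $\mathbf h_J\sim\pi_J$ and the second marginal of the coupling is $U$.

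**Proof of Lemma 10.** Let $Y$ be the sum of $\mathrm{KL}(\pi_j\|U)$ over the untargeted candidates. It is zero at the start of the block, and removing a target cannot increase it.

When an untargeted candidate $j$ gives a label, the expected increase of $Y$ given the record is the conditional mutual information between $\mathbf h_j$ and that label. This is at most the expected KL divergence of the label from a $\pm1$ variable with mean $\frac34$. Put $\chi_j=(\boldsymbol\sigma^\top\mathbf h_j)^2/m$. By (10) and Lemma 16(i), the expected increase of $Y$ on round $t$ is at most
$$\frac{576\varepsilon^2}m\ \mathbb E\sum_{j\in Q_t\text{ untargeted}}\chi_j .$$

For $j\ne J$, Hoeffding's inequality gives $\mathbb P(\chi_j>x)\le2e^{-x/2}$. With $\kappa=2\log(K/q)$, it follows that $\mathbb E(\chi_j-\kappa)_+\le4q/K$. However $Q_t$ is chosen, we therefore have
$$\mathbb E\sum_{j\in Q_t\text{ untargeted}}\chi_j\le\kappa\,\mathbb E|Q_t|+\mathbb E\sum_{j\text{ untargeted}}(\chi_j-\kappa)_+\le q\Lambda .$$
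The block has $Pn$ rounds. So, at the start of any phase,
$$\mathbb E[Y]\le\frac{576\varepsilon^2Pnq\Lambda}m\le\frac{KP\Lambda}{10m}.$$
The target is uniform over at least $K/10$ candidates, so $\mathbb E\,\mathrm{KL}(\pi_J\|U)\le P\Lambda/m$. By Lemma 16(ii) and Jensen's inequality, the expected Hamming distance between $\boldsymbol\sigma$ and $\mathbf h_J$ in an attack is at most $\sqrt{P\Lambda/2}\le m/32$. The phase is void only if this distance exceeds $m/4$. Markov's inequality completes the proof. ∎

**Proof of Lemma 11.** Condition on the record before the phase, whose law is the same under $\mathbb P_0$ and $\mathbb P_1$. Draw $J$, $\boldsymbol\sigma$ and $(\mathbf h_j)_{j\in\mathcal J}$ independently, as in a decoy. Then draw $\mathbf h'_J$ from the coupling of $\pi_J$ and $U$, conditionally on the second coordinate being $\boldsymbol\sigma$. Replacing $\mathbf h_J$ by $\mathbf h'_J$ produces exactly the joint law of an attack.

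Given all these variables, the two versions of the phase show the same instance. They differ only in the mean of teacher $J$'s labels, and by at most $24\varepsilon$. Each label from $J$ thus contributes at most $2304\varepsilon^2$ to the KL divergence, by Lemma 16(i).

In a decoy, the learner's history within the phase is independent of $J$. At most $n-1$ rounds of the phase precede round $t$. So the expected number of queries to $J$ in those rounds is at most $10q(n-1)/K$. By the chain rule and convexity, the KL divergence of the law of $\hat y_t$ under $\mathbb P_0$ from its law under $\mathbb P_1$ is at most
$$2304\varepsilon^2\cdot\frac{10q(n-1)}K\le0.2304 .$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{0.1152}<0.34$. ∎
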